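# The Price of Unsupervised Translation in Random Sub-Tree Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

How much more data does translation need when no parallel text is available? Existing theory answers by comparing two upper bounds, both proportional to the description length of the translator. We instead compare with the actual *supervised learning curve* of the translator family, where the supervised learner sees parallel text but no language model.

For random sub-tree languages with long sentences, we determine the worst-case unsupervised error over all families with a given supervised curve $\varphi$. Let $R$ be the redundancy of the prior and $h$ its entropy per sentence, measured in words. With about $k/R$ unlabeled sentences, the worst-case error is
$$\min_{s\le k}\Big\{\varphi(s)+h\,\frac sk\,\varphi(k)\Big\},$$
up to constant factors in error and sample size. This holds when the sample size is at most a small power of the size of the language and $\varphi(k)$ is not too small. The upper bound is an (inefficient) reduction that applies to every family. The lower bound is an explicit family and applies to every algorithm.

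In particular, suppose supervised error follows a scaling law $(d/s)^\alpha$ with large $d$. In the same regime, reaching a small fixed error without parallel text takes a factor $\Theta(h^{1/(1+\alpha)}/R)$ more data in the worst case. For the usual rate $d/s$ and a fixed vocabulary, this factor grows as the square root of the sentence length.

## 1 Introduction

Animal communication comes with no parallel text, and recordings are expensive to collect. It is therefore natural to ask how many untranslated sentences it takes to replace a translated one.

Anonymous [2022], in work later expanded as Goldwasser et al. [2023], gave an encouraging answer. Given a suitable prior over the target language, a translator from a family $\Theta$ can be learned to constant error from $O(\log|\Theta|)$ untranslated sentences. This is also the Occam bound for supervised learning. They verified their conditions for *random sub-tree languages*.

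However, a translated sentence contains many bits, so a supervised learner may need far fewer than $\log|\Theta|$ of them. For this case, Appendix D of Anonymous [2022] sketches a reduction: run the supervised learner on every possible labeling of a small sample, and let the prior choose among the results. This multiplies the sample size by $\log|\mathcal Y|$, the length of a sentence in bits. Making it formal is left there as future work.

We ask how far this factor can be improved in the random sub-tree model. The answer depends on the shape of the supervised learning curve. Write $R$ for the redundancy of the prior and $h=(1-R)n$, where $n$ is the sentence length. For small fixed error, large $h$, and $d$ between $n^3$ and a small power of the size of the language, we prove the following.

- *One point of the curve.* If we know only that $d$ labeled sentences suffice, then $O(hd/R)$ unlabeled sentences give the same error up to a constant factor. Some families require this many. So the sketched reduction is optimal up to a constant factor when the vocabulary is fixed.

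- *A scaling law.* If supervised error keeps falling as $(d/s)^\alpha$ with the number $s$ of examples, the worst-case factor drops from $h/R$ to $h^{1/(1+\alpha)}/R$, and no further.

Both statements follow from one formula for arbitrary non-increasing curves (Theorems 3.1 and 3.2). They show that the gap between supervised and unsupervised translation can be polynomial in the sentence length, even with unlimited computation and constant redundancy. They also show that the size of the gap depends on how well the supervised learner would do with *more* data than it needs.

**On scope.** Our results concern sample complexity, and the reduction is not efficient. Tightness is in the worst case over families, and the hard family depends on the sample size. Constants are not optimized. Related work is discussed in Appendix A.

## 2 A framework for comparing learning curves

We use the random sub-tree model of Anonymous [2022]. Fix a vocabulary $\mathcal W$ of size $N$, a sentence length $n$, and arities $2\le a\le b\le N/4$. Let $\mathcal X=\mathcal Y=\mathcal W^n$. For each string $\sigma$ of fewer than $n$ words, independently choose a uniformly random $b$-set $C(\sigma)\subseteq\mathcal W$ and a uniformly random $a$-subset $C'(\sigma)\subseteq C(\sigma)$. The *plausible* and *translated* sentences are
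$$P=\{y: y_j\in C(y_{<j})\text{ for all }j\},\qquad T=\{y: y_j\in C'(y_{<j})\text{ for all }j\}.$$
The prior $\rho$ is uniform on $P$.

A *translator family* is any set $\{f_\theta\}_{\theta\in\Theta}$ of bijections $\mathcal X\to\mathcal Y$, fixed before the language is drawn. If $f_\theta$ is the ground truth, the source language $\mu$ is uniform on $f_\theta^{-1}(T)$.

A learner may be randomized and may output any function $\hat f\colon\mathcal X\to\mathcal Y$. Its *error* is $\Pr_{x\sim\mu}[\hat f(x)\ne f_\theta(x)]$, averaged over the language, the sample and the learner's coins, and maximized over $\theta\in\Theta$. We compare two quantities.

- $S_\Theta(s)$ is the least error of a *supervised* learner, which receives $s$ iid pairs $(x,f_\theta(x))$ with $x\sim\mu$, but does not receive $\rho$.
- $U_\Theta(m)$ is the least error of an *unsupervised* learner, which receives $\rho$ and $m$ iid sentences from $\mu$.

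Both are non-increasing. Our bounds involve
$$R:=1-\log_N b,\qquad h:=\log_N|P|=(1-R)\,n,\qquad \nu:=2^{-n/32}.$$
Here $R$ is the redundancy of the prior, $h$ is its entropy in words, and $\nu$ is a negligible slack.

A *learning curve* is a non-increasing function $\varphi\colon\{1,2,\dots\}\to(0,1]$. A family *obeys* $\varphi$ if $S_\Theta(s)\le\varphi(s)+\nu$ for all $s$.

## 3 From supervised to unsupervised learning curves

For a learning curve $\varphi$, define
$$\varphi^*(k):=\min_{1\le s\le k}\Big\{\varphi(s)+h\,\frac sk\,\varphi(k)\Big\}.$$

**Theorem 3.1 (Upper bound).** *Let $h\ge2^{14}$, let $k\le Ra^{n/64}$, and let $\varphi$ be a learning curve with $\varphi(k)\ge\max\{1/(nb),\nu\}$. Every family that obeys $\varphi$ satisfies*
$$U_\Theta(m)\le 63\,\varphi^*(k)\qquad\text{for all } m\ge 128k/R.$$

The bound does not depend on $|\Theta|$. Theorem C.2 gives a version for all $h$ and arbitrarily small errors, at the cost of a logarithmic factor.

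**Theorem 3.2 (Lower bound).** *Let $h\ge2^{14}$, let $k\le Ra^{n/64}$, and let $\varphi$ be a learning curve with $\varphi(k)\ge n^2/k$. Some family that obeys $\varphi$ satisfies*
$$U_\Theta(m)\ge 2^{-21}\,\varphi^*(k)\qquad\text{for all } m\le k/(128R).$$

The hard family has a secret key. *Common* sentences use one word of the key each. *Rare* sentences each carry about $h$ words of information about the key, placed after a block that is scrambled by a second secret, the *mask*. A supervised learner reads the key directly from the rare sentences. An unsupervised learner gets little from them, because a wrong key can be made plausible by a change of mask. It must recover the key from the common sentences, one word at a time.

The upper bound shows that no family does substantially worse. The proofs are in Appendices C and D.

## 4 Scaling laws

Power-law learning curves have been observed for the cross-entropy of neural translation systems [Gordon et al., 2021]. We instantiate our theorems with a power law for the error.

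**Corollary 4.1.** *For every $\alpha>0$ there are $c_\alpha,C_\alpha,\epsilon_\alpha>0$ such that the following holds. Fix $0<\epsilon<\epsilon_\alpha$, let $h$ be sufficiently large in terms of $\alpha$ and $\epsilon$, and let $n^3\le d\le Ra^{n/100}$. Let $\varphi(s)=\min\{1,(d/s)^\alpha\}$, which reaches $\epsilon$ at $s_\epsilon=d\epsilon^{-1/\alpha}$.*

1. *Every family obeying $\varphi$ has $U_\Theta(m)\le\epsilon$ for all $m\ge C_\alpha\, h^{1/(1+\alpha)}s_\epsilon/R$.*
2. *Some family obeying $\varphi$ has $U_\Theta(m)>\epsilon$ for all $m\le c_\alpha\, h^{1/(1+\alpha)}s_\epsilon/R$.*

For example, when $b=\sqrt N$ and $\alpha=1$, the price of losing supervision is $\Theta(\sqrt n)$, whereas $\log|\mathcal Y|=n\log N$. If only one point of the curve is known, the price is linear in $h$.

**Corollary 4.2.** *There are absolute constants $c,C>0$ such that the following holds. Fix $0<\epsilon<2^{-28}$, let $h$ be sufficiently large in terms of $\epsilon$, and let $d$ be an integer with $n^3\le d\le Ra^{n/100}$.*

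1. *Every family with $S_\Theta(d)\le\epsilon$ has $U_\Theta(m)\le126\epsilon$ for all $m\ge Chd/R$.*
2. *Some family with $S_\Theta(d)\le\epsilon$ has $U_\Theta(m)>126\epsilon$ for all $m\le chd/R$.*

Both corollaries are proved in Appendix E. We leave open the exact price when $k\varphi(k)<n^2$. We also leave open the comparison with supervised learners that may consult $\rho$. The lower bounds carry over to that comparison, but our proof of the upper bound does not.

## References

Anonymous. A theory of unsupervised translation for understanding animal communication. Submitted to the *NeurIPS Workshop on Information-Theoretic Principles in Cognitive Systems*, 2022.

Shafi Goldwasser, David F. Gruber, Adam Tauman Kalai, and Orr Paradise. A theory of unsupervised translation motivated by understanding animal communication. In *NeurIPS*, 2023. arXiv:2211.11081.

Mitchell Gordon, Kevin Duh, and Jared Kaplan. Data and parameter scaling laws for neural machine translation. In *EMNLP*, pages 5915–5922, 2021.

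Martin E. Hellman. An extension of the Shannon theory approach to cryptography. *IEEE Transactions on Information Theory*, 23(3):289–294, 1977.

Max Hopkins, Daniel M. Kane, Shachar Lovett, and Gaurav Mahajan. Realizable learning is all you need. In *COLT*, 2022.

Svante Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24(3):234–248, 2004.

Yunsu Kim, Miguel Graça, and Hermann Ney. When and why is unsupervised neural machine translation useless? In *EAMT*, pages 35–44, 2020.

Nick Littlestone and Manfred K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

Li-Ping Liu and Thomas G. Dietterich. Learnability of the superset label learning problem. In *ICML*, 2014.

David A. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37:355–363, 1999.

Claude E. Shannon. Communication theory of secrecy systems. *Bell System Technical Journal*, 28(4):656–715, 1949.

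Aaron D. Wyner. The wire-tap channel. *Bell System Technical Journal*, 54(8):1355–1387, 1975.

Lenka Zdeborová and Florent Krzakala. Statistical physics of inference: thresholds and algorithms. *Advances in Physics*, 65(5):453–552, 2016.

## A Related work

**Unsupervised translation.** The model and the question come from Anonymous [2022]. Goldwasser et al. [2023] add two further models of language. For one of them, the common nonsense model, they prove a lower bound matching their upper bound in terms of $\log|\Theta|$ (their Theorem 3.5). These results are consistent with ours, since they measure a family by its cardinality. We know of no earlier tight comparison with the supervised learning curve. Large empirical gaps between the two settings are reported by Kim et al. [2020]. We do not claim that our construction explains them.

**Unicity distance and partial labels.** The factor $1/R$ is familiar from the unicity distance of a cipher [Shannon, 1949, Hellman, 1977], where the benchmark is the entropy of the key. Learning from a set of candidates that contains the true label is called superset label learning [Liu and Dietterich, 2014]. In our setting, a wrong label is tested more severely the earlier it departs from the truth, and this is what the upper bound exploits.

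**Techniques.** Running a learner on all labelings of a sample is the reduction sketched by Anonymous [2022], and is developed in general by Hopkins et al. [2022]. Our analysis uses sample compression [Littlestone and Warmuth, 1986] with variable code lengths, as in PAC-Bayesian bounds [McAllester, 1999]. The symmetry between the truth and a posterior sample is known as the Nishimori identity [Zdeborová and Krzakala, 2016]. The mask in our lower bound plays the role of the encoder's randomness in a wire-tap code [Wyner, 1975]. We handle its limited independence by a standard use of Hölder's inequality [e.g., Janson, 2004].

## B Notation and basic facts

Let $p:=b/N=N^{-R}\le1/4$. Information is measured in nats. We drop the subscript from $S_\Theta$ and $U_\Theta$.

Write $G=(C(\sigma))_\sigma$. We may give the unsupervised learner $G$ in place of $\rho$. Indeed, $\rho$ determines $C(\sigma)$ for every prefix $\sigma$ of a plausible sentence, and the other sets are independent randomness that the learner can simulate.

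**Lemma B.1.** *Draw a language, and then draw $Y_1,\dots,Y_M$ iid uniformly from $T$. Let $O(\sigma)$ be the set of words that follow the prefix $\sigma$ in at least one $Y_i$.*

*(a) Given $Y_1,\dots,Y_M$, the sets $C(\sigma)$ are independent, and each is uniform among the $b$-sets containing $O(\sigma)$.*

*(b) For $i\ne j$, the sentences $Y_i$ and $Y_j$ share their first $\ell$ words with probability $a^{-\ell}$.*

*(c) Condition on the length-$\ell$ prefixes of the $Y_i$. If they are distinct, all remaining words are iid uniform in $\mathcal W$.*

*Proof.* Given $G$, the probability of a particular sample is
$$a^{-nM}\prod_\sigma\Pr[O(\sigma)\subseteq C'(\sigma)\mid C(\sigma)].$$
Each factor is $\mathbf 1[O(\sigma)\subseteq C(\sigma)]$ times a number depending only on $|O(\sigma)|$. Bayes' rule gives (a).

A uniform element of $T$ is generated by repeatedly choosing a uniform word of $C'(\sigma)$, which gives (b). In (c), every remaining choice uses a different set $C'(\sigma)$, and these sets are independent of the prefixes. ∎

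## C Supervised learnability implies translatability

### C.1 Intuition

Consider a rival translation of the corpus, drawn from the posterior. Say that it has *depth* $w$ on a sentence if it first departs from the truth $w$ words before the end. Let $\bar w$ be its mean depth.

The rival is distributed like the truth, so a supervised learner can reconstruct most of it from $s$ of its sentences. Describing those sentences relative to the truth takes about $s\bar w\ln b$ nats. On the other hand, a reconstructed sentence of depth $w$ is plausible with probability only about $p^w$. The description must be long enough to account for all these coincidences.

We apply this comparison twice. With $k\approx Rm$ training sentences, it shows that much of the depth lies on sentences that the supervised learner gets wrong. Hence $\bar w\lesssim nS(k)$. With $s\le k$ training sentences, the description therefore has length about $snS(k)\ln b$, and this limits the number of sentences on which the rival can be wrong.

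### C.2 Formal statement and analysis

There are finitely many translators and finitely many deterministic learners. By the minimax theorem, it suffices to give, for each distribution $\mathcal D$ on $\Theta$, a learner with small error on average over $\theta\sim\mathcal D$.

**Algorithm C.1.** *The inputs are $\mathcal D$, $G$ and source sentences $X_1,\dots,X_m$. To translate a sentence $X_{m+1}$:*

- *Draw $\theta'$ from the conditional law of $\theta$ given $G$ and $X_1,\dots,X_{m+1}$.*
- *Output $f_{\theta'}(X_{m+1})$.*

The output is arbitrary if the conditioning event has probability zero. Define
$$\Lambda(\lambda):=\ln\big(3b(1+1/\lambda)\big),\qquad \nu_m:=2m\,a^{-\lfloor n/2\rfloor}.$$
For $\lambda>0$, the function $\Lambda(\lambda)$ is decreasing and $\lambda\Lambda(\lambda)$ is increasing.

**Theorem C.2.** *Consider any translator family and integers $1\le s,k\le m/4$. Suppose that*
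$$\lambda\ge n\big(24S(k)+2\nu_m\big)\qquad\text{and}\qquad m\ln(1/p)\ge64k\Lambda(\lambda).$$
*Then*
$$U(m)\le12S(s)+\nu_m+\frac{32\,s\,\lambda\Lambda(\lambda)}{m\ln(1/p)}.$$

Fix $\mathcal D$. For $i\le m+1$, let $Y_i=f_\theta(X_i)$ and $Y_i'=f_{\theta'}(X_i)$. Since $\theta'$ is a posterior sample,
$$(\theta',X,Y',G)\ \text{ has the same law as }\ (\theta,X,Y,G).\tag{1}$$
In particular, every $Y_i'$ lies in $P$. The triples $(X_i,Y_i,Y_i')$ are exchangeable, since the posterior is symmetric in the $X_i$.

Let $w(y,y')$ be $n$ minus the length of the longest common prefix of $y$ and $y'$. Put $w_i=w(Y_i,Y_i')$ and $\bar w=\mathbb E\,w_1$. The average error of Algorithm C.1 is $\mathbb E\min\{w_1,1\}$, so we may assume $\bar w>0$.

**Lemma C.3.** *For every $1\le s\le m/4$ and $L\ge1$,*
$$\mathbb E\min\{w_1,L\}\le L\big(12S(s)+\nu_m\big)+\frac{32\,s\,\bar w\Lambda(\bar w)}{m\ln(1/p)}.$$

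*Proof.* Call the first $\ell=\lfloor n/2\rfloor$ words of a sentence its *head*. Let $A=\{1,\dots,s\}$, and let $B$ consist of the next $\lceil m/4\rceil$ indices. Then $|A\cup B|-1\le m/2$. Fix a deterministic supervised learner whose error on $s$ examples, averaged over $\mathcal D$, is at most $S(s)$.

**Step 1: codes and scores.** A *code* $c=(c_j)_{j\in A}$ is a tuple of strings over $\{1,\dots,b\}$, each of length between $0$ and $n$. It determines sentences $z_j$ for $j\in A\cup B$ as follows.

- For $j\in A$, start with the first $n-|c_j|$ words of $Y_j$. Extend one word at a time, using each symbol of $c_j$ to select an element of the current set $C(\sigma)$, in a fixed ordering of $\mathcal W$.
- Train the supervised learner on $(X_j,z_j)_{j\in A}$. For $i\in B$, let $z_i$ be its translation of $X_i$.

Call $i\in B$ *eligible* if the head of $z_i$ differs from the heads of $z_j$ and $Y_j$ for every $j\in(A\cup B)\setminus\{i\}$. Say that $i$ *passes* if each of the last $\min\{w(Y_i,z_i),\,n-\ell\}$ words of $z_i$ lies in $C(\sigma)$, where $\sigma$ is the part of $z_i$ preceding that word. The *score* of $c$ is
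$$V_c:=\sum_{i\text{ eligible}}v_i,\qquad v_i:=\begin{cases}w(Y_i,z_i)&\text{if $i$ passes},\\-4&\text{otherwise.}\end{cases}$$

We claim that every fixed code satisfies
$$\mathbb E\,p^{-V_c/4}\le1.\tag{2}$$
Condition on $\theta$ and $(Y_j)_{j\in A\cup B}$, and apply Lemma B.1(a) to this subsample. Then reveal, one at a time, the sets $C(\sigma)$ used to construct $(z_j)_{j\in A}$. This determines all the $z_i$ and the eligible indices. The unrevealed sets remain independent, with the laws given by Lemma B.1(a).

For eligible $i$, every tested prefix $\sigma$ extends the head of $z_i$. By eligibility, $C(\sigma)$ is unrevealed and is tested by no other index, and $\sigma$ is not a prefix of $Y_j$ for any $j\in(A\cup B)\setminus\{i\}$. Thus $O(\sigma)$ is empty unless $\sigma$ is the longest common prefix of $z_i$ and $Y_i$. In that case $O(\sigma)$ is a single word, different from the tested one.

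So the tests are independent, and each succeeds with probability $b/N$ or $(b-1)/(N-1)$, both at most $p$. If $w=w(Y_i,z_i)\ge1$, there are at least $w/2$ tests, and the conditional expectation of $p^{-v_i/4}$ is at most
$$p^{w/2}p^{-w/4}+p\le p^{1/4}+p<1.$$
If $w=0$, it equals $1$. Multiplying over the eligible indices proves (2).

**Step 2: the score of the rival is small.** Give each code the weight
$$Q(c):=\prod_{j\in A}\frac1{1+\bar w}\Big(\frac{\bar w}{b(1+\bar w)}\Big)^{|c_j|}.$$
These weights sum to at most $1$. Since $Y_j'\in P$, there is a random code $c^*$ with $|c_j^*|=w_j$ that produces $z_j=Y_j'$ for all $j\in A$. By (2),
$$\mathbb E\big[Q(c^*)\,p^{-V_{c^*}/4}\big]\le\sum_cQ(c)\,\mathbb E\,p^{-V_c/4}\le1.$$
Jensen's inequality now gives
$$\frac{\ln(1/p)}4\,\mathbb EV_{c^*}\le\mathbb E\ln\frac1{Q(c^*)}=s\Big(\ln(1+\bar w)+\bar w\ln\big(b(1+1/\bar w)\big)\Big)\le s\,\bar w\Lambda(\bar w).\tag{3}$$

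**Step 3: many heads are isolated.** Call $i\le m+1$ *clean* if both of the following hold:

1. No $Y_j'$ with $j\ne i$ has the same head as $Y_i'$.
2. At most one of $Y_1,\dots,Y_{m+1}$ has the same head as $Y_i'$.

By (1) and Lemma B.1(b), the first condition fails with probability at most $ma^{-\ell}$. Indices that satisfy the first condition but not the second correspond to distinct heads that are repeated in $Y$. Their expected number is at most $\binom{m+1}2a^{-\ell}$. By exchangeability, each $i$ is therefore clean with probability at least $1-\nu_m$.

For clean $i$, call $j\ne i$ its *partner* if $Y_j$ has the same head as $Y_i'$. There is at most one partner. Condition on $w_i$ and on $i$ being clean and having a partner. By exchangeability, the partner is uniform among the other $m$ indices, so it lies in $A\cup B$ with probability at most $1/2$ when $i\in B$.

Let $I$ be the set of clean $i\in B$ with no partner in $A\cup B$. We have shown that
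$$\mathbb E\sum_{i\in I}\min\{w_i,L\}\ge\frac{|B|}2\big(\mathbb E\min\{w_1,L\}-L\nu_m\big).\tag{4}$$

**Step 4: the score of the rival is large.** Consider the sentences $z_i$ produced by $c^*$, and let $E=\{i\in B:z_i\ne Y_i'\}$. By (1) and the choice of supervised learner, $\mathbb E|E|\le|B|\,S(s)$.

An index $i\in I\setminus E$ can be ineligible only if some $z_j$ with $j\in E$ has the same head as $Y_i'$. The heads of the $Y_i'$ for $i\in I$ are distinct, so each $j\in E$ spoils at most one such index. Hence all but at most $2|E|$ indices of $I$ are eligible and have $z_i=Y_i'$. These indices pass and contribute $w_i$ to the score. Only indices in $E$ can contribute negatively. Therefore
$$V_{c^*}\ge\sum_{i\in I}\min\{w_i,L\}-2L|E|-4|E|\ge\sum_{i\in I}\min\{w_i,L\}-6L|E|.$$
Take expectations, and use (3), (4) and $|B|\ge m/4$. ∎

*Proof of Theorem C.2.* Suppose that $\bar w>\lambda$. Then $\Lambda(\bar w)\le\Lambda(\lambda)$. Lemma C.3, with sample size $k$ and $L=n$, gives $\bar w\le\lambda/2+\bar w/2$, a contradiction. So $\bar w\le\lambda$.

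Now apply Lemma C.3 with sample size $s$ and $L=1$, and use $\bar w\Lambda(\bar w)\le\lambda\Lambda(\lambda)$. The resulting bound holds for every $\mathcal D$. ∎

### C.3 Proof of Theorem 3.1

It suffices to treat $m=\lceil128k/R\rceil\le129a^{n/64}$. Since $n\ge h\ge2^{14}$, we have $\nu_m\le\nu\le\varphi(k)$. In particular, $S(s)\le2\varphi(s)$ for all $s\le k$.

Take $\lambda=50n\varphi(k)$, which meets the first hypothesis of Theorem C.2. Since $\lambda\ge1/b$,
$$\Lambda(\lambda)\le\ln\big(3b(b+1)\big)\le\min\{2\ln N,\ 5\ln b\}.$$
As $m\ln(1/p)=mR\ln N\ge128k\ln N$, the second hypothesis holds too. Thus, for every $s\le k$,
$$U(m)\le25\varphi(s)+\frac{32s\cdot50n\varphi(k)\cdot5\ln b}{128k\ln N}\le63\Big(\varphi(s)+h\,\frac sk\,\varphi(k)\Big).\qquad∎$$

## D A family that hides its key

We first construct a family whose supervised error is bounded by a staircase. We then fit such a staircase under an arbitrary curve.

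**Proposition D.1.** *Let $h\ge2^{14}$, let $s_0\le k\le Ra^{n/64}$ be positive integers, and let $0<q\le\epsilon\le1/4$ satisfy*
$$qs_0\ge n\qquad\text{and}\qquad\epsilon\le2^{-13}\,hqs_0/k.$$
*There is a family with*
$$S(s)\le\begin{cases}4\epsilon&\text{for all }s,\\2q+\nu&\text{for }s\ge s_0,\\ \nu&\text{for }s\ge k,\end{cases}$$
*and with $U(m)\ge\epsilon/10$ for all $m\le k/(128R)$.*

### D.1 The construction

Identify $\mathcal W$ with $\{0,\dots,N-1\}$. Identify blocks of words with integers in base $N$, most significant digit first. Set
$$\ell=\lfloor n/4\rfloor,\qquad t=\lfloor h/8\rfloor-1,\qquad r=n-2\ell-t-1,$$
$$D_1=\lfloor qs_0/2\rfloor,\qquad D_2=\lfloor qk/2\rfloor,\qquad K=tD_1.$$
Then $h/16\le t\le\ell<r$ and $r\ge n/4$. Also $D_1\ge qs_0/4$ and $D_2\ge qk/4$. It follows that
$$N^{t+1}\le b^{n/8}\le b^{r/2},\qquad K\ge hqs_0/64\ge128\epsilon k\ge256D_2.\tag{5}$$

Write a sentence as $x=(u,v,z,z')$, with blocks of lengths $\ell,\ell,r,t+1$. In this appendix, $u$ is the *head* and $v$ is the *address*.

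Declare $\lceil qN^\ell\rceil$ addresses *rare*. For each $j\le K$, declare a further $\lceil\epsilon N^\ell/K\rceil$ addresses *common of class $j$*. We have $kn\le N^\ell$, $q\ge1/k$ and $K\le\epsilon kn$, so both quantities being rounded are at least $1$. Hence the fraction of rare addresses lies in $[q,2q]$, and the fraction of common addresses lies in $[\epsilon,2\epsilon]$. There are enough addresses because $2q+2\epsilon\le1$.

By Bertrand's postulate, choose primes $Q_1\in[N^t,2N^t]$ and $Q_2\in[N^r/2,N^r]$. A parameter $\theta=(\kappa,g)$ has two parts.

- The *key* is a string $\kappa\in\mathcal W^K$. Cut into $D_1$ blocks of $t$ words, it lists the coefficients of a polynomial $F_\kappa$ of degree less than $D_1$ over $\mathbb F_{Q_1}$.
- The *mask* is a polynomial $g$ of degree less than $D_2$ over $\mathbb F_{Q_2}$.

On a rare sentence, with field elements read as integers,
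$$f_\theta(u,v,z,z')=\Big(u,\ v,\ z+g(u)\bmod N^r,\ \ z'+F_\kappa(v\bmod N^t)\bmod N^{t+1}\Big).$$
On a common sentence of class $j$, the translator adds $\kappa_j$ to the last word, modulo $N$. It fixes all other sentences. Each $f_\theta$ is a bijection that preserves heads and addresses.

### D.2 The supervised learner

A labeled rare sentence reveals $g(u)$ and $F_\kappa(v\bmod N^t)$. The learner interpolates each polynomial if it has enough distinct evaluation points, and otherwise takes it to be zero. It outputs the corresponding translator.

The address of a test sentence is marginally uniform. The learner can err only on rare or common sentences, so $S(s)\le4\epsilon$.

Now consider the first $s'$ examples, where $s'\in\{s_0,k\}$. By Lemma B.1(b), their heads are distinct except with probability $k^2a^{-\ell}/2$. Given distinct heads, the addresses are iid uniform. Their residues modulo $N^t$ are then distinct except with probability
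$$k^2N^{-t}/2\le k^2a^{-n/16}/2\le\nu/2.$$
By the Chernoff bound, at least $qs'/2$ of them are rare except with probability $e^{-qs'/8}\le e^{-n/8}$. The three failure probabilities sum to at most $\nu$.

Barring failure, $s_0$ examples determine $\kappa$, after which only rare sentences can be mistranslated. Likewise, $k$ examples determine both $\kappa$ and $g$. This proves the bounds on $S$.

### D.3 The unsupervised learner

Let $m\le k/(128R)$ and draw $\theta$ uniformly. Let $X_1,\dots,X_m$ be the training sentences and $X_{m+1}$ the test sentence. Condition on their heads being distinct, which has probability at least $0.99$. By Lemma B.1(c), and because $f_\theta$ permutes the sentences with a given head, the remaining words of the $X_i$ are iid uniform. Moreover, $X$ is independent of $\theta$.

Condition further on the test sentence being common, which has probability at least $\epsilon$. Its class $J$ is uniform, independently of the training sentences. Translating it correctly amounts to guessing $\kappa_J$.

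Fix $X$. By Lemma B.1(a), the sets $C(\sigma)$ are independent given $\theta$. Only the following sets have laws that can depend on $\theta$:

- $G_{\rm rare}$, the sets at all prefixes that extend the first two blocks of a rare training sentence;
- $G_{\rm com}$, the sets at the first $n-1$ words of the common training sentences;
- $G_{\rm test}$, the set at the first $n-1$ words of the test sentence.

The other sets may be treated as the learner's own randomness. Let
$$Z:=\max\{1,\lfloor1/(2R)\rfloor\}.$$
Then $Z\ge1/(4R)$, and either $Z=1$ or $p^Z\ge N^{-1/2}$.

**Lemma D.2 (Rare sentences reveal little).** *If at most $ZD_2$ training sentences are rare, then $I(\kappa;G_{\rm rare})\le D_2\ln6$.*

*Proof.* Let $\mathbb P_0$ be the law under which the sets in $G_{\rm rare}$ are independent uniform $b$-sets. Fix $\kappa$. For a rare sentence $X_i$, let $\mathcal E_i(g)$ be the event that each of the last $r+t+1$ words of $f_{(\kappa,g)}(X_i)$ lies in the set at the preceding prefix. The law of $G_{\rm rare}$ given $\kappa$ has density
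$$\Gamma_\kappa=\mathbb E_g\prod_{i\text{ rare}}p^{-(r+t+1)}\,\mathbf 1[\mathcal E_i(g)]$$
with respect to $\mathbb P_0$. Mutual information is at most the average divergence from any fixed law. So, by Jensen's inequality,
$$I(\kappa;G_{\rm rare})\le\mathbb E_\kappa\,\mathbb E_0[\Gamma_\kappa\ln\Gamma_\kappa]\le\max_\kappa\,\ln\mathbb E_0\Gamma_\kappa^2.$$

Take independent masks $g$ and $g'$. Consider the last $r+t+1$ words of the two resulting translations of $X_i$, and let $L_i$ be the length of their longest common prefix. Two given distinct words both lie in a random $b$-set with probability at most $p^2$. Hence
$$\mathbb P_0[\mathcal E_i(g)\cap\mathcal E_i(g')]\le p^{2(r+t+1)-L_i}.$$
Different sentences involve disjoint collections of sets, so
$$\mathbb E_0\Gamma_\kappa^2\le\mathbb E_{g,g'}\prod_{i\text{ rare}}p^{-L_i}.$$

Fix $g'$. The heads are distinct elements of $\mathbb F_{Q_2}$, so the values of $g$ at any $D_2$ of them are independent and uniform. In particular, any $D_2$ of the $L_i$ are independent, and
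$$\Pr[L_i\ge j]\le N^{r-j}/Q_2\le2N^{-j}\qquad\text{for }0\le j\le r.$$
Put $\beta=Np^Z$. Either $\beta=b$ or $\beta\ge\sqrt N$. In both cases $\beta\ge\max\{2,\sqrt b\}$ and $p^{-Z}\le N$. Using (5),
$$\mathbb E\,p^{-ZL_i}\le2\sum_{j=0}^{r-1}\beta^{-j}+2\beta^{-r}N^{t+1}\le4+2=6.$$
Split the rare sentences into $Z$ groups $H_1,\dots,H_Z$, each of size at most $D_2$. By Hölder's inequality and independence within each group,
$$\mathbb E\prod_{i\text{ rare}}p^{-L_i}\le\prod_{j=1}^Z\Big(\prod_{i\in H_j}\mathbb E\,p^{-ZL_i}\Big)^{1/Z}\le6^{D_2}.\qquad∎$$

**Lemma D.3 (Common sentences leave an ambiguity).** *If fewer than $Z$ training sentences are common of class $J$, then every guess of $\kappa_J$ based on $(G_{\rm com},G_{\rm test})$ is wrong with probability at least $1/4$.*

*Proof.* Including the test sentence, at most $Z$ sentences have class $J$. After a known shift, each supplies an independent uniform $b$-set containing $\kappa_J$. The posterior of $\kappa_J$ is uniform on the intersection of these sets.

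Let $F$ be the number of other words in the intersection. Then
$$\mathbb EF\ge(N-1)\Big(\frac{b-1}{N-1}\Big)^Z.$$
If $Z=1$, the right side is $b-1\ge1$. Otherwise, since $\frac{b-1}{N-1}\ge p/2\ge p^{3/2}$, it is at least $(N-1)N^{-3/4}\ge1$, using $N\ge8$.

The events that two given wrong words survive are negatively correlated, so $\mathbb EF^2\le\mathbb EF+(\mathbb EF)^2$. Thus $\Pr[F\ge1]\ge(\mathbb EF)^2/\mathbb EF^2\ge1/2$. When $F\ge1$, any guess is wrong with probability at least $1/2$. ∎

*Proof of Proposition D.1.* It remains to bound $U(m)$. Let $I_j=I(\kappa_j;G_{\rm rare}\mid G_{\rm com})$, a quantity determined by the training sentences. The key words are independent given $G_{\rm com}$, and $G_{\rm com}$ is independent of $G_{\rm rare}$ given $\kappa$. So under the hypothesis of Lemma D.2,
$$\sum_{j=1}^KI_j\le I(\kappa;G_{\rm rare}\mid G_{\rm com})\le I(\kappa;G_{\rm rare})\le D_2\ln6.\tag{6}$$

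Given $\kappa_J$, the set $G_{\rm test}$ is independent of $(G_{\rm rare},G_{\rm com})$. Hence $I(\kappa_J;G_{\rm rare}\mid G_{\rm com},G_{\rm test})\le I_J$. Suppose we replace $G_{\rm rare}$ by a fresh sample from its law given $(G_{\rm com},G_{\rm test})$. By Pinsker's inequality, this changes the learner's probability of error by at most $\sqrt{I_J/2}$. After the replacement, its guess is based on $(G_{\rm com},G_{\rm test})$ alone. So whenever $X$ satisfies the hypotheses of both lemmas, the original learner errs with probability at least
$$\tfrac14-\sqrt{I_J/2}.$$

Now average over $X$. By Markov's inequality and (5), the hypotheses of Lemmas D.2 and D.3 fail with probabilities at most
$$\frac{2qm}{ZD_2}\le\frac{32Rm}k\le\frac14\qquad\text{and}\qquad\frac{2\epsilon m}{KZ}\le\frac{8\epsilon Rm}K\le2^{-11},$$
respectively. Since $J$ is uniform, (6) and Jensen's inequality show that the conditional probability of error is at least
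$$\frac14\Big(\frac34-2^{-11}\Big)-\sqrt{\frac{D_2\ln6}{2K}}\ \ge\ \frac14\Big(\frac34-2^{-11}\Big)-\frac1{16}\ >\ 0.12.$$
Removing the conditioning gives $U(m)\ge0.99\cdot0.12\,\epsilon\ge\epsilon/10$. ∎

### D.4 Proof of Theorem 3.2

Let $\gamma(s)=2^{-13}h\,(s/k)\,\varphi(k)$, and let $s_0$ be the least $s$ with $\gamma(s)>\varphi(s)$. Since $h\ge2^{14}$, we have $s_0\le k$. Since $\gamma(s_0)>\varphi(k)$, we have $s_0>2^{13}k/h$. In particular $s_0\ge2$, as $k\ge n^2$. Set
$$q=\varphi(k)/8,\qquad\epsilon=\gamma(s_0)/8.$$
Then $q\le\epsilon=2^{-13}hqs_0/k$ and $qs_0\ge k\varphi(k)/h\ge n$. By the minimality of $s_0$,
$$4\epsilon=\gamma(s_0)/2\le\gamma(s_0-1)\le\varphi(s_0-1)\le1.$$

So Proposition D.1 applies. Its family obeys $\varphi$, because $4\epsilon\le\varphi(s)$ for $s<s_0$ and $2q\le\varphi(s)$ for $s\le k$. Finally,
$$\varphi^*(k)\le\varphi(s_0)+2^{13}\gamma(s_0)\le2^{14}\gamma(s_0)=2^{17}\epsilon.$$
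Hence $U(m)\ge\epsilon/10\ge2^{-21}\varphi^*(k)$ for all $m\le k/(128R)$. ∎

## E Proofs of the corollaries

*Proof of Corollary 4.1.* Let $\Delta=h^{1/(1+\alpha)}$, so that $h/\Delta=\Delta^\alpha$. We claim that for $k\ge d\Delta$,
$$(d\Delta/k)^\alpha\le\varphi^*(k)\le3\,(d\Delta/k)^\alpha.\tag{7}$$
At the real point $s=k/\Delta$, both terms in the definition of $\varphi^*$ equal $(d\Delta/k)^\alpha$. One term is non-increasing in $s$ and the other is increasing, which gives the lower bound. Taking $s=\lceil k/\Delta\rceil\le2k/\Delta$ gives the upper bound.

Put $\epsilon_\alpha=2^{-22-\alpha}$ and
$$k_+=\big\lceil d\Delta\,(189/\epsilon)^{1/\alpha}\big\rceil,\qquad k_-=\big\lfloor d\Delta\,(2^{-22}/\epsilon)^{1/\alpha}\big\rfloor.$$
Both are at least $d\Delta$, and both are within a factor depending only on $\alpha$ of $\Delta s_\epsilon$.

For large $h$, we have $k_\pm\le Ra^{n/64}$, since $\Delta\le n$ and $d\le Ra^{n/100}$. Also $\varphi(k_\pm)$ is at least $\Delta/h$ times a positive constant depending on $\alpha$ and $\epsilon$. So for large $h$,
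$$\varphi(k_\pm)\ge1/n\ge\max\{\nu,\ n^2/k_\pm\}.$$
By (7), Theorem 3.1 at $k_+$ gives error at most $\epsilon$, and Theorem 3.2 at $k_-$ gives error at least $2\epsilon$. ∎

*Proof of Corollary 4.2.* For the first part, let $\varphi(s)=1$ for $s<d$ and $\varphi(s)=\epsilon$ otherwise. At $k=\lceil hd\rceil$, the choice $s=d$ gives $\varphi^*(k)\le2\epsilon$. Theorem 3.1 then gives error at most $126\epsilon$.

For the second part, let $\varphi(s)=1$ for $s<d$ and $\varphi(s)=\epsilon/2$ otherwise. At $k=\lfloor2^{-29}hd\rfloor$,
$$\varphi^*(k)\ge\min\Big\{1,\ \frac{hd\epsilon}{2k}\Big\}\ge2^{28}\epsilon.$$
Theorem 3.2 gives a family with $U(m)\ge128\epsilon$ for all $m\le k/(128R)$. For large $h$, this family has $S(d)\le\epsilon/2+\nu\le\epsilon$.

In both parts, the hypotheses of the theorems hold for large $h$, because $n^3\le k\le Ra^{n/64}$ and $\varphi(k)\ge1/n$. ∎
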